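# Limits of Time-Invariant Solvers for Systems of Linear Equations That Do Not Use the Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual system of Wang and Elia solves general linear equations with constant gains and tolerates additive noise. Each step uses one product with the $n\times n$ matrix $A$ and one with its transpose. We show that additional states cannot replace the transpose. Consider a linear time-invariant solver of any order, with arbitrary fixed matrix gains, that accesses $A$ only through $r$ products per step. If it is asymptotically stable and exact for every plane rotation, then $r\ge n-1$. A smooth nonlinear solver whose fixed points are exact and exponentially stable needs $r\ge (n-1)/2$, and $r=n$ suffices. For a Gaussian matrix with a random scale, two products can give convergence with high probability, but not efficiently. If $r$ is fixed and the gains are polynomially bounded, then with probability tending to one a linear solver either fails or has noise covariance of norm at least $\exp(n^{1/8})$. The covariance can be made polynomial in $n$ by using the transpose, or by drawing new random gains at each step.

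**Keywords:** Systems of linear equations, stationary iterations, transpose-free methods, additive uncertainties, fundamental limitations, random matrices.

## 1. INTRODUCTION

Networks of simple time-invariant units are attractive computing devices, since they need no schedule and recover from disturbances by themselves. A basic task for such a network is to solve

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is unknown when the network is designed.

The classical stationary methods converge only under conditions such as definiteness or diagonal dominance, see Bertsekas and Tsitsiklis (1989). Wang and Elia (2014) removed these conditions with the primal-dual iteration

$$\begin{aligned}x(k+1)&=(1-2\gamma)x(k)-\gamma A'\nu(k),\\ \nu(k+1)&=\nu(k)+\gamma(Ax(k)-b).\end{aligned}\tag{2}$$

With a small constant step size, it solves every consistent system of bounded norm, and $x$ has bounded covariance under additive noise. They attribute these benefits to its second order feedback structure.

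However, (2) differs from the classical methods in two ways: it has more states, and it uses $A'$. In the associated network, every link must carry signals in both directions with the same gain. This is not possible when $A$ is a physical process, a simulator or a set of one-way links. We ask whether feedback of higher order, with well chosen gains and several products with $A$ per step, can achieve the same without $A'$.

Earlier results do not answer this question. Methods with fixed scalar coefficients fail on families whose spectra encircle the origin, see Eiermann et al. (1985). Matrix gains escape that argument, since

$$A'=\sum_{i,j}(e_je_i')\,A\,(e_je_i') \tag{3}$$

implements (2) with $n^2+1$ products with $A$. The theorem of Faber and Manteuffel (1984) concerns the optimality of short recurrences, not their convergence. The closest results are the query lower bounds of Dereziński et al. (2026) and Halikias et al. (2026). The former show that without $A'$, order $n$ products are needed *in total*, even for perfectly conditioned matrices. Such bounds apply to all algorithms, but they leave room for a stationary method with two products per step and polynomial convergence time. No query bound can exclude this, because $n$ products reveal $A$.

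Obstructions to convergence itself are known in other settings. Integral control is limited by the sign of a determinant, see Morari (1985). Saari and Simon (1978) showed that universally effective memoryless price mechanisms need essentially the whole Jacobian. McMullen (1987) ruled out generally convergent rational iterations for polynomials of degree at least four.

In this paper, we obtain three results. First, a linear time-invariant solver without $A'$ needs at least $n-1$ products *in every step* to be stable and exact on all plane rotations, however slowly it converges. For smooth nonlinear solvers with exact and exponentially stable fixed points, the least number of products lies between $(n-1)/2$ and $n$. Second, on a randomly scaled Gaussian matrix, a linear solver with a fixed number of products is likely to fail, or else to have a response to errors whose size or duration is exponential in a power of $n$. Neither result restricts the number of states. Third, simple examples show that the second barrier disappears when either the transpose or fresh random gains are allowed.

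Section 2 defines the solvers. Section 3 gives the worst case bound, and Section 4 treats random matrices and additive noise. Section 5 contains the examples, and Section 6 concludes. Throughout, $'$ is the transpose, $^*$ the conjugate transpose, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

## 2. TRANSPOSE-FREE SOLVERS

Let $\hat A=I_r\otimes A$. A *linear solver with $r$ products* is a system

$$\begin{aligned}\xi(k+1)&=F\xi(k)+Gw(k)+B_1b,\qquad x(k)=C\xi(k),\\ y(k)&=H\xi(k)+Dw(k)+B_2b,\\ w(k)&=\hat Ay(k)+e(k).\end{aligned}\tag{4}$$

Here $y$ stacks the probes $y_1,\dots,y_r\in\mathbb R^n$, $w$ stacks their products with $A$, and $e$ is an additive error. The state $\xi$ has any finite dimension. The coefficient matrices are real and do not depend on $A$ or $b$. The matrix $D$ is strictly block lower triangular, so a probe may depend on earlier products of the same step.

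The model includes multistep and block methods with any fixed preconditioners. We impose no communication constraint, so the lower bounds also hold for distributed implementations of (4).

The closed loop matrix is

$$M(A)=F+G\hat A(I-D\hat A)^{-1}H.$$

We say that (4) *solves* a nonsingular $A$ if $M(A)$ has spectral radius less than one and, when $e=0$, $x(k)\to A^{-1}b$ for every $b$. Iteration (2) has both properties for small $\gamma$. For a solved $A$, let $h_A(k)$ be the impulse response from $e$ to $y$, and let

$$K_A(z)=\sum_{k\ge0}h_A(k)z^{-k},\qquad |z|\ge1.$$

The following lemma eliminates the state.

**Lemma 1.** Suppose that (4) solves $A_0$. Put $K=K_{A_0}$ and, for any complex $A$,

$$Q(z,A)=I-(\hat A-\hat A_0)K(z). \tag{5}$$

Then $K(\infty)$ is strictly block lower triangular. Furthermore, there are real matrices $B_0,C_0$ such that every solved $A$ satisfies

$$Q(z,A)^{-1}=I+(\hat A-\hat A_0)K_A(z),\quad |z|\ge1, \tag{6}$$

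$$A^{-1}-A_0^{-1}=C_0\,Q(1,A)^{-1}(\hat A-\hat A_0)B_0. \tag{7}$$

**Proof.** The first claim follows from $K(\infty)=(I-D\hat A_0)^{-1}D$.

The loop with matrix $A$ and error $e$ is the loop with matrix $A_0$ and error $\tilde e=e+(\hat A-\hat A_0)y$. For $b=0$ we have $y=K_Ae=K\tilde e$. Hence $e=Q\tilde e$ and $\tilde e=(I+(\hat A-\hat A_0)K_A)e$, which gives (6).

For constant inputs, the steady state of the loop with $A_0$ has the form

$$x=A_0^{-1}b+C_0\tilde e,\qquad y=B_0b+K(1)\tilde e.$$

Substituting $\tilde e=(\hat A-\hat A_0)y$ and $x=A^{-1}b$ gives (7). □

## 3. A TOPOLOGICAL OBSTRUCTION

A *plane rotation* rotates a two-dimensional subspace by some angle, possibly zero, and fixes its orthogonal complement. It has condition number one, and GMRES solves it in three steps.

**Theorem 2.** Let $\mathcal S\subseteq\mathbb R^n$ be a subspace of dimension $m\ge2$. If a linear solver with $r$ products solves every plane rotation whose plane lies in $\mathcal S$, then $r\ge m-1$. In particular, a linear solver for all orthogonal matrices needs $r\ge n-1$.

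**Proof.** Let

$$\mathcal V=\{v\in\mathcal S+i\mathcal S:\ v^*v=1,\ v'v=0\}.$$

For $v\in\mathcal V$ and $|t|=1$, the matrix

$$A=I+(t-1)vv^*+(t^{-1}-1)\bar vv'$$

is a plane rotation of the stated kind. We will construct a continuous map $f:\mathcal V\to\mathbb C^r\setminus\{0\}$ such that

$$f(e^{i\phi}v)=e^{2i\phi}f(v)\quad\text{for all real }\phi, \tag{8}$$

and then show that this forces $r\ge m-1$.

Apply Lemma 1 with $A_0=I$. Write $\hat A-I=UTU^*$, where

$$U=[I_r\otimes v,\ I_r\otimes\bar v],\qquad T=\operatorname{diag}\big((t-1)I_r,\,(t^{-1}-1)I_r\big).$$

As $t\ne1$ runs over the unit circle, $\mu=\frac{t+1}{2(t-1)}$ runs over the whole imaginary axis. Moreover,

$$T^{-1}=\mu J-\tfrac12I,\qquad J=\operatorname{diag}(I_r,-I_r).$$

We first use stability. Define a path $K^\theta$, $0\le\theta\le2$, by $K^\theta=K(1/(1-\theta))$ for $\theta\le1$ and $K^\theta=(2-\theta)K(\infty)$ for $\theta\ge1$. The matrix $I-UTU^*K^\theta$ is invertible along this path. For $\theta\le1$ this follows from (6), and for $\theta\ge1$ from triangularity. Hence

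$$T^{-1}-U^*K^\theta U=J(\mu I-Y^\theta(v)),\qquad Y^\theta(v):=J\big(\tfrac12I+U^*K^\theta U\big),$$

is invertible for every imaginary $\mu$. Thus $Y^\theta(v)$ has no imaginary eigenvalue. Its spectral projector $\Pi^\theta(v)$ for the open left half plane is therefore continuous in $(\theta,v)$.

Replacing $v$ by $e^{i\phi}v$ replaces $U$ by $U\rho$, where $\rho=\operatorname{diag}(e^{i\phi}I_r,e^{-i\phi}I_r)$. Consequently,

$$\Pi^\theta(e^{i\phi}v)=\rho^{-1}\Pi^\theta(v)\rho. \tag{9}$$

We next use exactness. Equation (7) becomes

$$-\frac{vv^*}{\mu+1/2}+\frac{\bar vv'}{\mu-1/2}=C_0U(\mu I-Y^0(v))^{-1}JU^*B_0.$$

Both sides are rational in $\mu$ and agree on the imaginary axis, so they agree identically. Summing the residues in the left half plane gives

$$-vv^*=C_0U\,\Pi^0(v)JU^*B_0.$$

Hence $f_0(v)=\Pi^0(v)JU^*B_0v$ is never zero. It is continuous, lies in the range of $\Pi^0(v)$, and satisfies

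$$f_0(e^{i\phi}v)=e^{i\phi}\rho^{-1}f_0(v). \tag{10}$$

By uniform continuity, choose $0=\theta_0<\dots<\theta_d=2$ such that $\|\Pi^{\theta_j}(v)-\Pi^{\theta_{j-1}}(v)\|<1$ for all $v$ and $j$. Put $f_j=\Pi^{\theta_j}f_{j-1}$. Then $\|f_j-f_{j-1}\|<\|f_{j-1}\|$, so $f_j$ is never zero, and (9) shows that it satisfies (10).

At the end of the path, $Y^2=J/2$. Thus $f_d$ is supported on the last $r$ coordinates, where $\rho^{-1}$ acts as $e^{i\phi}$. These coordinates give the map (8).

The quotient of $\mathcal V$ by the phase is the quadric $\{v'v=0\}\subset\mathbb{CP}^{m-1}$, of complex dimension $m-2$. A map satisfying (8) is a nowhere zero section of $\mathcal O(2)^{\oplus r}$ on this quadric. The Euler class of a bundle with such a section vanishes, see Milnor and Stasheff (1974). Here that class is $(2\chi)^r$, where $\chi$ is the hyperplane class. Since $\chi^{m-2}$ integrates to the degree of the quadric, which is 2, we must have $r>m-2$. □

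The proof shows what the transpose contributes. A product with $A'$ would exchange $t$ and $t^{-1}$ in one pair of entries of $T$. The corresponding coordinate of $f$ would then be invariant under the phase, and it could be a nonzero constant.

We next allow nonlinear dynamics. A *smooth solver with $r$ products* is given by continuously differentiable maps, independent of $A$:

$$\begin{aligned}&\xi(k+1)=\mathcal F(\xi,w,b),\qquad x=\mathcal C(\xi),\\ &y_l=\mathcal H_l(\xi,w_1,\dots,w_{l-1},b),\qquad w_l=Ay_l.\end{aligned}$$

**Corollary 3.** Suppose that, for every orthogonal $A$ and every $b$, a smooth solver has a fixed point, and that each of its fixed points is locally exponentially stable and has output $A^{-1}b$. Then $r\ge(n-1)/2$. Conversely, some smooth solver with $r=n$ has these properties for every nonsingular $A$.

**Proof.** We may assume $r\le n-2$. Take a fixed point $\xi_0$ for $A=I$ and $b=0$, and let $\mathcal S$ be a subspace of dimension $n-r$ orthogonal to its probes.

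A plane rotation $A$ in $\mathcal S$ leaves these probes unchanged. So $\xi_0$ remains a fixed point, with the same $y$ and $w$. The linearization there is a system (4) whose coefficients do not depend on the rotation. Exponential stability makes its spectral radius less than one. By the implicit function theorem, the fixed point continues to small $b$, and differentiating its output $A^{-1}b$ shows that the linearization is exact. Theorem 2 now gives $r\ge n-r-1$.

For the converse, read $A$ from the $n$ coordinate probes and iterate $x\mapsto x-A'(Ax-b)/(1+\|A\|_F^2)$. □

Thus, under these assumptions, reading the whole matrix in every step is optimal up to a factor of about two.

**Remark 4.** Theorem 2 has three further consequences.

* Its proof applies in continuous time, with the path $z\in[1,\infty]$ replaced by the nonnegative real axis of the Laplace variable.
* A periodic linear solver needs $n-1$ products per period, since one period is one step of a system (4).
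* Jacobi and Gauss–Seidel sweeps do not help. For even $n$, take $A=\begin{pmatrix}I&I\\ I-W&I\end{pmatrix}$ with $W$ a plane rotation. This matrix has bounded condition number, and the first half of the solution is $W^{-1}(b_1-b_2)$. A product with $A$, or a product or solve with one of its triangular parts, costs at most one product with $W$. A linear solver therefore needs at least $n/2-1$ such operations per step.

## 4. RANDOM MATRICES AND ADDITIVE UNCERTAINTIES

The set of matrices on which a solver fails can have very small measure, as we show in Section 5. One could therefore hope for a solver that works well on most matrices. We now rule this out. Define

$$\Gamma(A)=\sum_{k\ge0}(1+k)\|h_A(k)\|$$

if the solver solves $A$, and $\Gamma(A)=\infty$ otherwise. This quantity measures how strongly, and for how long, an error in one product disturbs the later probes. If $\|h_A(k)\|\le a e^{-k/\tau}$ with $\tau\ge1$, then $\Gamma(A)\le4a\tau^2$.

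We consider the random matrix

$$A=e^{s}X/\sqrt n, \tag{11}$$

where $X$ has independent standard real Gaussian entries and $s$ is independent of $X$ and uniform on $[-1,0]$.

**Theorem 5.** There is an absolute constant $c_0$ such that, for every linear solver with $r$ products, every $\Gamma\ge1$, and $A$ as in (11),

$$\mathbf P\big(\Gamma(A)\le\Gamma\big)\le c_0\left(\frac{r^{11}\log^7(6n\Gamma)}{n}\right)^{1/3}.$$

No bound on the order or the gains of the solver is assumed. Before giving the proof, we state the consequence for the noise model of Wang and Elia (2014).

**Corollary 6.** Fix $r$ and $a>0$. For each $n$, take a linear solver with $r$ products and $\|G\|,\|H\|,\|D\|\le n^a$. Add white noise with identity covariance to its state equation. Then, with probability tending to one over (11), either the solver does not solve $A$, or its stationary state covariance has norm at least $\exp(n^{1/8})$.

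**Proof.** Suppose that the solver solves $A$. Let $\Xi=M\Xi M'+I$ be the covariance and $\kappa=\|\Xi\|$. Then $M\Xi M'\preceq(1-1/\kappa)\Xi$, so $\|M^k\|^2\le \kappa(1-1/\kappa)^k$.

We have $h_A(0)=(I-D\hat A)^{-1}D$ and, for $k\ge1$,

$$h_A(k)=(I-D\hat A)^{-1}HM^{k-1}G(I-\hat AD)^{-1}.$$

Both inverses are Neumann sums with $r$ terms. Hence $\Gamma(A)\le n^{O(1)}\kappa^{5/2}$ when $\|A\|\le n$, an event of probability at least $1-1/n$. Apply Theorem 5 with $\log\Gamma=O(n^{1/8})$. □

The idea behind Theorem 5 is to follow the zeros of $\det Q(z,tA)$ in the complex variable $t$. Exactness places $n$ of them at the origin when $z=1$, and there are none when $z=\infty$. A transpose-free loop can hardly distinguish a real Gaussian matrix from a complex one, so these zeros cannot systematically avoid the positive axis. Stability then forces them to move outward very slowly as a function of $\log(z-1)$.

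### 4.1 Comparison of Real and Complex Matrices

Let $P,K$ be complex $rn\times rn$ matrices and $Q=P-\hat AK$. Rows are indexed by pairs $(l,i)$ with $l\le r$ and $i\le n$. Write $Q_i,P_i,K_i$ for the blocks of $r$ rows with second index $i$. Then

$$Q_i=P_i-\sum_ja_{ij}K_j. \tag{12}$$

This is where we use the absence of $A'$: the block $Q_i$ depends only on row $i$ of $A$, through the same matrices $K_j$ for every $i$.

For $R\subseteq\{1,\dots,n\}$, let $Q_R$ stack the blocks $Q_i$ with $i\in R$. Fix $\varepsilon\in(0,1]$ and $\eta=e^{-L}\le1/3$. Draw $q$ uniformly from $[1-\varepsilon,1]$, and include each index in $R$ independently with probability $q$. Define

$$\varphi(Q)=\mathbf E_R\,\tfrac12\log\det(\eta^2I+Q_RQ_R^*).$$

If all singular values of $Q$ lie in $[1/\beta,\beta]$, then

$$\big|\varphi(Q)-\log|\det Q|\big|\le\varepsilon nr\log\beta+nr\eta\beta. \tag{13}$$

Indeed, the principal submatrix $Q_RQ_R^*$ of $QQ^*$ and its Schur complement both have eigenvalues in $[\beta^{-2},\beta^2]$. The complement has expected size at most $\varepsilon nr$, and $\frac12\log(1+\eta^2\beta^2)\le\eta\beta$.

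The next lemma combines the replacement of one row at a time, as in Chatterjee (2006) and Tao and Vu (2010), with an averaging idea from the pinning lemma of Montanari (2008). Its error depends on $1/\eta$ only through the logarithm.

**Lemma 7.** Let $\|P\|,\|K\|\le1/\eta$ and $0<\tau\le1$. Let $Z$ have independent standard complex Gaussian entries. Then the expectations of $\varphi(Q)$ for $A=\tau X/\sqrt n$ and for $A=\tau Z/\sqrt n$ differ by at most $600r^2L^2/\varepsilon$.

**Proof.** Fix a set $R$, the rows of $A$ in $R$, and an index $i\notin R$. We study the effect of adding row $i$, equal to $\tau g'/\sqrt n$, where $g$ is a standard real or complex Gaussian vector. Put

$$\Sigma=\eta^2(\eta^2I+Q_R^*Q_R)^{-1},\qquad S=\eta^2I+Q_i\Sigma Q_i^*.$$

Adding the row increases $\log\det(\eta^2I+Q_RQ_R^*)$ by $\log\det S$. It replaces $\Sigma$ by $\Sigma-\Sigma Q_i^*S^{-1}Q_i\Sigma$.

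We use the $r\times r$ matrix

$$\Omega=\eta^2I+\frac{\tau^2}{n}\sum_jK_j\Sigma K_j^*$$

as a potential. Its definition does not involve $i$. By (12), in both the real and the complex case,

$$\bar S:=\mathbf E_gS=\Omega+P_i\Sigma P_i^*,\qquad \eta^2I\preceq\Omega\preceq\bar S\preceq\eta^{-3}I.$$

Define

$$U_0=\bar S^{-1/2}P_i\Sigma^{1/2},\qquad U_j=-\frac{\tau}{\sqrt n}\bar S^{-1/2}K_j\Sigma^{1/2},$$

$$U=U_0+\sum_{j\ge1}g_jU_j,\qquad V_i=\sum_{j\ge1}\sum_{j'\ge0}\|U_jU_{j'}^*\|_F^2.$$

We show that $V_i$ bounds the difference between the two cases from above, and the decrease of the potential from below.

Let $\tilde S=\bar S^{-1/2}S\bar S^{-1/2}$, so that $\tilde S-I=UU^*-\mathbf E\,UU^*$. Its linear and quadratic parts in $g$ are orthogonal. Their second moments are at most $4\sum_{j\ge1}\|U_jU_0^*\|_F^2$ and $2\sum_{j,j'\ge1}\|U_jU_{j'}^*\|_F^2$. Hence $\mathbf E\|\tilde S-I\|_F^2\le4V_i$.

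The eigenvalues of $\tilde S$ are at least $\eta^5$, and

$$0\le x-1-\log x\le20L(x-1)^2\qquad\text{for }x\ge\eta^5,$$

as one sees by separating $x\ge1/2$ from $x<1/2$. Summing over the eigenvalues and using $\mathbf E\tilde S=I$, we obtain

$$0\le\log\det\bar S-\mathbf E_g\log\det S\le80LV_i. \tag{14}$$

Let $\Omega^+$ be the potential after the row is added. By concavity of $\log\det$ and $\Omega\preceq\bar S$,

$$\begin{aligned}\log\det\Omega-\log\det\Omega^+&\ge\operatorname{tr}\bar S^{-1}(\Omega-\Omega^+)\\ &=\sum_{j\ge1}\operatorname{tr}U_jU^*\tilde S^{-1}UU_j^*\ \ge\ \frac{Y}{\operatorname{tr}\tilde S},\end{aligned}$$

where $Y=\sum_{j\ge1}\|U_jU^*\|_F^2$.

We have $\mathbf EY=V_i$ and $\mathbf E\operatorname{tr}\tilde S=r$. Both variables are sums of squares of real Gaussian variables, possibly with nonzero means. So each has $L^2$ norm at most $\sqrt3$ times its mean, and $\mathbf E[Y\operatorname{tr}\tilde S]\le3rV_i$. Since $V_i^2\le\mathbf E[Y/\operatorname{tr}\tilde S]\,\mathbf E[Y\operatorname{tr}\tilde S]$, it follows that

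$$\mathbf E_g[\log\det\Omega-\log\det\Omega^+]\ge V_i/(3r). \tag{15}$$

Now let each row independently be absent, real or complex, with probabilities $1-q$, $q\alpha$ and $q(1-\alpha)$. Let $f(q,\alpha)$ be the expectation of $\frac12\log\det(\eta^2I+Q_RQ_R^*)$. Expectations are affine in the law of each row, so their derivatives are sums of single row effects. Thus (14) and (15) give

$$|\partial_\alpha f|\le40L\sum_i\mathbf EV_i\le-120rL\,\partial_q\mathbf E\log\det\Omega,$$

where $V_i$ is computed from the rows other than $i$. The quantity $\log\det\Omega$ lies in an interval of length $5rL$. Averaging over $q\in[1-\varepsilon,1]$ and integrating over $\alpha\in[0,1]$ proves the lemma. □

### 4.2 Proof of Theorem 5

Let $p=\mathbf P(\Gamma(A)\le\Gamma)$, and set

$$\Lambda=6n\Gamma,\quad \lambda=\log\Lambda,\quad L=12r\lambda,\quad \eta=e^{-L},\quad \varepsilon=\sqrt{r^3\lambda/n}.$$

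Suppose, for a contradiction, that

$$p^3n>c_0^3\,r^{11}\lambda^7 \tag{16}$$

with $c_0$ large. Then $r\le n$, $1/n\le p/2$, and $\varepsilon r^2\lambda$ is as small as we wish. Below, $c$ denotes absolute constants that do not depend on $c_0$.

Call $A$ *good* if $\Gamma(A)\le\Gamma$ and $\|A\|\le n$. Since $\mathbf E\|A\|_F^2\le n$, this event has probability at least $p/2$. Hence the set $\mathcal T$ of $s\in[-1,0]$ with $\mathbf P(\text{good}\mid s)\ge p/4$ has measure at least $p/4$.

Fix a good $A_0$ and use Lemma 1. Then $Q(z,A)=P(z)-\hat AK(z)$, where $P=I+\hat A_0K$. For $|z|\ge1$, the definition of $\Gamma(A_0)$ gives

$$\|K(z)\|\le\Gamma,\quad \|K(z)-K(1)\|\le\Gamma|z-1|,\quad \|K(z)-K(\infty)\|\le\Gamma/|z|. \tag{17}$$

Put $\beta(A)=1+(\|A\|+n)\Gamma$, so that $\|Q(z,A)\|\le\beta(A)$. Bounding $\|A\|$ by $\|A\|_F$ and using $\mathbf E\|Z\|_F^{2r}\le(n^2+r)^r$, we get

$$\mathbf E\,\beta(e^\sigma Z/\sqrt n)^r\le\Lambda^r\qquad\text{for }\sigma\le1.$$

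Likewise, $\mathbf E\beta(e^sX/\sqrt n)\le\Lambda$ for $s\le0$.

Define

$$\psi(z,\sigma)=\mathbf E\,\varphi\big(Q(z,e^\sigma Z/\sqrt n)\big),\qquad N(z,\sigma)=\partial_\sigma\psi(z,\sigma).$$

By the Cauchy–Binet formula, $\det(\eta^2I+Q_RQ_R^*)$ is a sum of squared moduli of functions holomorphic in $(z,A)$. Also, the law of $Z$ is invariant under multiplication by a phase. Therefore $(z,\omega)\mapsto\psi(z,\operatorname{Re}\omega)$ is plurisubharmonic on $\{|z|>1\}\times\mathbb C$, and $\psi$ is convex in $\sigma$.

The function $\psi$ is bounded as $\sigma\to-\infty$ and is at most $rn\sigma+O(1)$ as $\sigma\to\infty$. Thus $N$ is nondecreasing in $\sigma$ and $0\le N\le rn$. It is continuous by dominated convergence.

*Step 1: $\psi$ is nearly harmonic in $z$.* Fix $s\in\mathcal T$. For good $A$, equations (5) and (6) show that the singular values of $Q(z,A)$ lie in $[1/\Lambda,\Lambda]$ for all $|z|\ge1$. Hence

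$$u(z)=\mathbf E\big[\log|\det Q(z,A)|\ \big|\ s,\ \text{good}\big]$$

is harmonic on $|z|>1$, and $u\ge-rn\lambda$ on $|z|\ge1$.

We compare $u$ with $\psi$ in three moves. By (13), replacing $\log|\det Q|$ by $\varphi(Q)$ changes $u$ by at most $\varepsilon nr\lambda+1$.

Next, resampling one row of $A$ changes only the term $\frac12\log\det S$ in the proof of Lemma 7, and $\eta^2I\preceq S\preceq2\beta(A)^2I$. The change in $\varphi$ therefore has second moment at most $cr^2L^2$. By the Efron–Stein inequality, the variance of $\varphi$ given $s$ is at most $cnr^2L^2$. Removing the conditioning on the good event thus changes the mean by at most $crL\sqrt{n/p}$.

Finally, Lemma 7 replaces $X$ by $Z$ at a cost of $600r^2L^2/\varepsilon$. Adding the three errors, we have for all $|z|\ge1$

$$|\psi(z,s)-u(z)|\le\delta:=c\,r^{5/2}\lambda^{3/2}\sqrt{n/p}. \tag{18}$$

*Step 2: $N$ is small for large $z$.* The matrix $Q(\infty,A)$ is the identity plus a strictly block lower triangular matrix. Its determinant is one, and its singular values lie in $[\beta(A)^{-r},\beta(A)]$. So (13) gives

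$$|\psi(\infty,\sigma)|\le\varepsilon nr^2\lambda+1\qquad\text{for }\sigma\le1.$$

The function $\varphi$ is Lipschitz in the spectral norm with constant $rn/\eta$. By (17), for $\sigma\le1$ and $|z|\ge1$, it follows that

$$\begin{aligned}|\psi(z,\sigma)-\psi(\infty,\sigma)|&\le1\quad\text{if }|z|\ge e^{2L-1},\\ |\psi(z,\sigma)-\psi(1,\sigma)|&\le1\quad\text{if }|z-1|\le e^{1-2L}.\end{aligned}\tag{19}$$

For $|z|\ge e^{2L-1}$, convexity and (16) now give

$$N(z,s)\le\psi(z,s+1)-\psi(z,s)\le2\varepsilon nr^2\lambda+4\le n/4. \tag{20}$$

*Step 3: $N$ is large near $z=1$.* The good matrices have positive Lebesgue measure, so (7) is an identity between rational functions of $A$. Since $Q(1,A_0)=I$, we may restrict it to the line $A=tA_0$. This gives

$$t^{-1}A_0^{-1}=-C_0\big(P(1)-t\hat A_0K(1)\big)^{-1}\hat A_0B_0.$$

As $t\to0$, the left side has $n$ unbounded singular values. The right side has at most $\dim\ker P(1)$ of them. Therefore $\operatorname{rank}P(1)\le rn-n$.

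Let $A_1=e^sZ/\sqrt n$. The matrix $Q(1,\eta A_1)$ is within $\eta\beta(A_1)$ of $P(1)$. So its submatrix $Q_R$ has at least $n-r(n-|R|)$ singular values that are at most $\eta\beta(A_1)$, and all others are at most $\beta(A_1)$. Taking expectations,

$$\psi(1,s-L)\le-(1-r\varepsilon)nL+2rn\lambda.$$

On the other hand, (18) gives $\psi(1,s)\ge-rn\lambda-\delta$. Recall that $3rn\lambda=nL/4$. For $|z|\ge1$ with $|z-1|\le e^{1-2L}$, convexity, (19) and (16) yield

$$N(z,s)\ge\frac{\psi(z,s)-\psi(z,s-L)}{L}\ge\Big(\frac34-r\varepsilon\Big)n-\frac{\delta+2}{L}\ge\frac n2. \tag{21}$$

*Step 4: $N$ can only decrease slowly.* Substitute $z=1+e^\zeta$ with $|\operatorname{Im}\zeta|\le1$, so that $|z|>1$ and $|z|\ge|e^\zeta|$. We regard $\psi$, $N$ and $u$ as functions of $\zeta$.

For real $a$, let $\langle\cdot\rangle_a$ denote the mean over the circle $\zeta=a+e^{i\theta}$. Let $\bar N(a)$ be the mean of $N(\cdot,s)$ over the enclosed disc. By the divergence theorem,

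$$\frac{d\bar N}{da}=2\langle N(\zeta,s)\cos\theta\rangle_a.$$

Fix $h>0$ and put $\Delta(\zeta,s)=N(\zeta,s+h)-N(\zeta,s-h)$. The function $\zeta\mapsto\psi(\zeta,s+h\operatorname{Re}(\zeta-a))$ is subharmonic. Together with convexity in $\sigma$, this gives

$$\begin{aligned}\psi(a,s)&\le\langle\psi(\zeta,s+h\cos\theta)\rangle_a\\ &\le\langle\psi(\zeta,s)\rangle_a+h\langle N(\zeta,s)\cos\theta\rangle_a+h\langle\Delta(\zeta,s)\rangle_a.\end{aligned}$$

Since $u$ is harmonic, (18) implies $\langle\psi(\zeta,s)\rangle_a\le\psi(a,s)+2\delta$. Consequently,

$$-\frac{d\bar N}{da}\le\frac{4\delta}{h}+2\langle\Delta(\zeta,s)\rangle_a.$$

By (20) and (21), $\bar N(-2L)-\bar N(2L)\ge n/4$. Thus, for every $s\in\mathcal T$,

$$\frac n4\le\frac{16L\delta}{h}+2\int_{-2L}^{2L}\langle\Delta(\zeta,s)\rangle_a\,da.$$

Because $N$ is nondecreasing in $\sigma$ with values in $[0,rn]$, we have $\Delta\ge0$ and $\int_{\mathbb R}\Delta(\zeta,s)\,ds\le2hrn$. Averaging over $s\in\mathcal T$ gives

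$$\frac n4\le\frac{16L\delta}{h}+\frac{64Lhrn}{p}.$$

Optimizing over $h$ yields $n\le cL^2r\delta/p$. Substituting $L$ and $\delta$, we obtain $p^3n\le c\,r^{11}\lambda^7$. This contradicts (16) when $c_0$ is large. □

## 5. EXAMPLES

We compare three linear iterations on the random matrix (11). Each has a constant step size and uses two products per step. With probability tending to one, $\|A\|\le3$ and $\sigma_{\min}(A)\ge n^{-2}$, see Edelman (1988).

*With the transpose.* Take $\gamma=1/10$ in (2). In the singular vector bases of $A$, the iteration splits into $2\times2$ blocks with bounded entries. By Theorem 2 of Wang and Elia (2014), their spectral radii are at most $1-cn^{-4}$ on the above event, for an absolute constant $c>0$. Hence the convergence time and the noise covariance are polynomial in $n$.

*Without the transpose, with fixed gains.* Consider

$$x(k+1)=x(k)-\gamma\,\Theta A\Theta\,(Ax(k)-b), \tag{22}$$

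where $\Theta=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$. This grading goes back to Fisher and Fuller (1958).

Suppose that the leading principal minors $d_1,\dots,d_n$ of $A$ are nonzero, and put $d_0=1$. The $j$th elementary symmetric function of the eigenvalues of $\Theta A$ is $\epsilon^{j(j-1)/2}(d_j+O(\epsilon))$. So the eigenvalues are $\epsilon^{j-1}(d_j/d_{j-1}+o(1))$ as $\epsilon\to0$, uniformly on compact sets of such matrices. They have distinct moduli and are therefore real. The iteration matrix $I-\gamma(\Theta A)^2$ is then stable for small $\gamma$.

It follows that, for each $n$, fixed values of $\epsilon$ and $\gamma$ solve (11) with probability as close to one as we wish. Theorem 5 therefore cannot be strengthened to say that the solver is usually unstable. The slowest time constant of (22) is of order $\epsilon^{-2(n-1)}$.

*Without the transpose, with random gains.* Now replace $\Theta$ in (22) by $uv'$, where $u$ and $v$ are independent vectors of random signs, drawn anew at each step. This is a form of random descent, compare Lorenz et al. (2023). We have $\mathbf E[\Theta A\Theta]=A'$, which is a randomized version of (3). The error $\tilde x=x-A^{-1}b$ satisfies

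$$\begin{aligned}\mathbf E\big[\|\tilde x(k+1)\|^2\mid\tilde x(k)=\tilde x\big]&=\|\tilde x\|^2-2\gamma\|A\tilde x\|^2+\gamma^2n\,\mathbf E\big[\|A'v\|^2(v'A\tilde x)^2\big]\\ &\le\|\tilde x\|^2-\gamma\big(2-3\gamma n\|A\|_F^2\big)\|A\tilde x\|^2.\end{aligned}$$

With $\gamma=1/(27n^2)$, the mean square error contracts by the factor $1-\gamma\sigma_{\min}^2$ for every nonsingular $A$ with $\|A\|\le3$. Under independent additive white noise with identity covariance, it is asymptotically at most $n/(\gamma\sigma_{\min}^2)$, which is polynomial in $n$. Random variation of the gains thus achieves what no fixed choice of them can.

## 6. CONCLUSIONS

We have shown that the generality and the noise resilience of the primal-dual solver depend on its use of the transpose, and cannot be recovered by raising the order of the feedback. Without the transpose, a linear time-invariant solver needs at least $n-1$ products per step to solve all orthogonal matrices. With a fixed number of products, on most randomly scaled Gaussian matrices it either fails or responds to errors with a size or duration exponential in a power of $n$.

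These results do not cover methods such as GMRES, whose coefficients are not smooth at the solution, or adaptive schemes with a continuum of equilibria. We have not determined the exact number of products for linear solvers, which lies between $n-1$ and $n^2+1$, and we do not claim that the exponents in Theorem 5 are sharp. It also remains open whether similar limits hold when each agent may use its own row of $A$ in any way, as in Mou et al. (2015), but may broadcast only a few signals.
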